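# Node-wise Filtering in Mixed Block Models: A Neighborhood Sampling Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2024) study graphs that contain both homophilic and heterophilic nodes. Their main theorem says that a global low-pass filter incurs a large loss on the heterophilic nodes, while one filter per pattern makes all nodes linearly separable. Their argument imports separate concentration estimates for the graph and for the feature noise. We give a short, self-contained proof that needs neither. If the labels are left random, the neighbors of a node form an exactly i.i.d. sample, so one Hoeffding bound controls both sources of randomness. We also repair a step of the original argument that holds only when the class means have equal norms.

## 1 Introduction

A graph convolution replaces the feature of a node by the average over its neighbors. This preserves the class signal at a homophilic node, whose neighbors tend to share its label, and reverses it at a heterophilic node. Han et al. [1] make this precise in a contextual stochastic block model (CSBM) with both kinds of node. Their theorem motivates choosing filters node by node.

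Their proof follows Baranwal et al. [2] and starts by fixing all labels and edges. The filtered features are then Gaussian, but their means and variances depend on the graph. One must therefore control the class sizes, the degrees and the number of neighbors in each class, and then bound the Gaussian noise.

A small example suggests a shorter route. Suppose a node links to its own class three times as readily as to the other class. Reveal who its neighbors are, but keep their labels hidden. By Bayes' rule, each neighbor independently shares the node's label with probability exactly $3/4$, however many neighbors there are. The filtered feature is thus an ordinary sample mean with a known expectation.

**Present work.** We turn this observation into one lemma that covers both classes and both patterns. The lemma gives a formula for the margin of every node, and both parts of the theorem follow from it. The only concentration tool is Hoeffding's bound for an average of independent variables.

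## 2 Preliminary

**Notations.** Node $i\in[n]$ has a label $y_i\in\{0,1\}$, a sign $s_i=2y_i-1$, and a feature $\mathbf X_i\in\mathbb R^d$, which is the $i$-th row of $\mathbf X$. For the adjacency matrix $\mathbf A=(a_{ij})$, let $\mathcal N_i=\{j:a_{ij}=1\}$, $D_i=|\mathcal N_i|$ and $\mathbf D=\mathrm{diag}(D_i)$. We write $a=b\pm\delta$ for $|a-b|\le\delta$.

**Graph filters.** As in the proof in [1], the low-pass filter $1-\lambda$ is the matrix $\mathbf W=\mathbf D^{-1}\mathbf A$. A polynomial filter $f(\lambda)$ acts as $f(\mathbf I-\mathbf W)$, so the high-pass filter $\lambda-1$ is $-\mathbf W$. Rows with $D_i=0$ are set to zero. If there are no such rows, then $\mathbf W\mathbf 1=\mathbf 1$ and $\|\mathbf W\mathbf z\|_\infty\le\|\mathbf z\|_\infty$ for all $\mathbf z$.

**Margins and loss.** Given filtered features $\tilde{\mathbf X}$, a classifier $(\mathbf w,b)$ with $\|\mathbf w\|\le R$ has margin $m_i=s_i(\langle\tilde{\mathbf X}_i,\mathbf w\rangle+b)$ at node $i$. It is correct at $i$ when $m_i>0$. Its binary cross-entropy on a set $S$ is
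$$L(S,\mathbf w,b)=\frac1{|S|}\sum_{i\in S}\ell(m_i),\qquad \ell(m)=\log(1+e^{-m}).$$

**Hoeffding's bound.** Let $\xi$ be a $[-1,1]$-valued variable plus an independent centered Gaussian of variance at most $\tau^2$. Hoeffding's lemma [3] gives $\mathbb E e^{u(\xi-\mathbb E\xi)}\le e^{u^2(1+\tau^2)/2}$ for all real $u$. By Markov's inequality with $|u|=t/(1+\tau^2)$, the average $\bar\xi$ of $r$ independent copies satisfies
$$\mathbb P\big(|\bar\xi-\mathbb E\xi|>t\big)\le 2\exp\Big(-\frac{rt^2}{2(1+\tau^2)}\Big).\tag{1}$$

### 2.1 The mixed CSBM and the theorem

**Definition 1** ($CSBM(n,\boldsymbol\mu,\boldsymbol\nu,(p_0,q_0),(p_1,q_1),P)$ [1, 4]). Let $p_0>q_0$, $p_1<q_1$ and $p_0+q_0=p_1+q_1$. Let $\|\boldsymbol\mu\|,\|\boldsymbol\nu\|\le1$, and fix $P\in(0,1)$.

- Each node independently receives a uniform label $y_i$ and an independent pattern $k_i\in\{0,1\}$ with $\mathbb P(k_i=0)=P$. The homophilic set is $H_0=\{i:k_i=0\}$ and the heterophilic set is $H_1=\{i:k_i=1\}$.
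- Given the labels and patterns, the entries $a_{ij}$, $j\ne i$, of row $i$ are independent. They are $\mathrm{Ber}(p_{k_i})$ if $y_j=y_i$ and $\mathrm{Ber}(q_{k_i})$ otherwise. Also $a_{ii}=0$.
- The feature $\mathbf X_i$ is $\boldsymbol\mu$ (if $y_i=0$) or $\boldsymbol\nu$ (if $y_i=1$), plus $N(\mathbf 0,\mathbf I/d)$ noise independent of everything else.

Each node's own pattern governs its row, so $\mathbf A$ need not be symmetric. We allow any dependence between different rows. Put
$$\Delta=\|\boldsymbol\mu-\boldsymbol\nu\|,\qquad \Gamma_k=\frac{p_k-q_k}{p_k+q_k},\qquad \bar\Gamma=P\Gamma_0+(1-P)\Gamma_1,\qquad \kappa=\frac{2}{1-\bar\Gamma}.$$
Then $\Gamma_0>0>\Gamma_1$ and $1\le\kappa\le 2/(1-P)$. The classifier of [1] is
$$\mathbf w^*=R\,\frac{\boldsymbol\nu-\boldsymbol\mu}{\Delta},\qquad b^*=-\tfrac12\langle\boldsymbol\mu+\boldsymbol\nu,\mathbf w^*\rangle.\tag{2}$$

**Theorem 1** (Han et al. [1]). *Let $R>0$ and $\omega(d\log d)\le n\le O(\mathrm{poly}(d))$. Suppose that, for $k=0,1$,*
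$$p_k,q_k=\omega\Big(\frac{\log^2n}{n}\Big),\qquad|\Gamma_k|=\Omega(1),\qquad\Delta=\omega\Big(\frac{\log n}{\sqrt{dn(p_0+q_0)}}\Big).$$
*Then the following hold with probability $1-o_d(1)$.*

1. *Under the global filter $1-\lambda$, the classifier $(\mathbf w^*,b^*)$ is correct on all of $H_0$ and wrong on all of $H_1$, and*
$$L(H_1,\mathbf w^*,b^*)\ge\frac{R(q_1-p_1)}{2(q_1+p_1)}\|\boldsymbol\mu-\boldsymbol\nu\|\,(1+o_d(1)).$$

2. *Under the filter $1-\lambda$ on $H_0$ and a different filter $f$ on $H_1$, the same classifier is correct on every node, so the filtered features are linearly separable. One may take $f(\lambda)=\lambda-1$ if $\|\boldsymbol\mu\|=\|\boldsymbol\nu\|$, and $f(\lambda)=(1-\lambda)(1-\kappa\lambda)$ for arbitrary means.*

*The classifier is optimal on $H_0$ in part 1, and on both $H_0$ and $H_1$ in part 2.*

The proof consists of Lemma 1 below and the short deduction in Appendix A. Three points connect this statement to the wording in [1].

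**Hypotheses.** The range of $n$ and the gap $|\Gamma_k|=\Omega(1)$ belong to Assumptions 1 and 2 of [2], which the proof in [1] adopts. The uniform labels also come from [2]. Some gap is necessary: at $p_k=q_k$, the neighborhood average of a node in $H_k$ is independent of its label.

**Optimality.** In [1], "optimal" refers to the pair (2) and is not defined further. We use the same pair and prove it asymptotically optimal. For any deterministic competitor with $\|\mathbf w\|\le R$, with probability $1-o_d(1)$, its smallest margin on the set is at most $1+o_d(1)$ times that of (2). We also give a corresponding bound on its loss. We do not assert that (2) exactly minimizes the empirical loss, which [1] does not prove either.

**The second filter.** The statement in [1] leaves the filters of part 2 unspecified, and its proof uses $\lambda-1$. That calculation needs $\|\boldsymbol\mu\|=\|\boldsymbol\nu\|$ (Appendix B). The quadratic filter proves the statement for all means.

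## 3 The Proposed Method

The following lemma says that averaging multiplies the class signal at node $i$ by $\Gamma_{k_i}$. Set
$$\rho=\frac{p_0+q_0}{2},\qquad\tau^2=\frac4{d\Delta^2},\qquad\theta=\frac{4\log n}{(n-1)\rho},\qquad\varepsilon=\sqrt{2(1+\tau^2)\theta}.$$
The hypotheses on the density and on $\Delta$ give $\theta\to0$ and $\tau^2\theta\to0$, respectively. Hence $\varepsilon\to0$.

**Lemma 1.** *Let $\phi:\{0,1\}\to[-1,1]$ and $\bar\phi=P\phi(0)+(1-P)\phi(1)$. Let $z_j=s_j\phi(k_j)+g_j$, where the $g_j$ are i.i.d. centered Gaussians of variance at most $\tau^2$ (possibly zero), independent of the labels, patterns and graph. If $\theta\le1$, then with probability at least $1-2/n$, every node $i$ has $D_i>0$ and*
$$s_i(\mathbf W\mathbf z)_i=\bar\phi\,\Gamma_{k_i}\pm\varepsilon .$$

*Proof.* Fix $i$, and condition on $s_i$ and on $k_i=k$. The tuples $(a_{ij},s_j,k_j,g_j)$, $j\ne i$, are i.i.d. Within each tuple, $(k_j,g_j)$ is independent of $(a_{ij},s_j)$, and
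$$\mathbb P(a_{ij}=1,\ s_j=s_i)=\frac{p_k}2,\qquad\mathbb P(a_{ij}=1,\ s_j=-s_i)=\frac{q_k}2 .$$
So $D_i\sim\mathrm{Bin}(n-1,\rho)$ and $\mathbb E[s_is_j\mid a_{ij}=1]=\Gamma_k$.

Now condition on $\mathcal N_i$ as well. Then $s_i(\mathbf W\mathbf z)_i$ is the average of the $D_i$ i.i.d. variables $s_is_j\phi(k_j)+s_ig_j$, $j\in\mathcal N_i$, whose mean is $\bar\phi\,\Gamma_k$. By (1), the conclusion fails at $i$ with conditional probability at most $2e^{-\theta D_i}$. This bound is trivially valid when $D_i=0$.

Averaging over $D_i$, and using $1-e^{-\theta}\ge\theta/2$, the failure probability at $i$ is at most
$$2\,\mathbb E e^{-\theta D_i}=2\big(1-\rho(1-e^{-\theta})\big)^{n-1}\le2e^{-(n-1)\rho\theta/2}=2n^{-2}.$$
Sum over $i$. ∎

## 4 Analysis of the Proof

**What is removed.** The table compares the two arguments, including the steps that [1] inherits from [2].

| Step | Proof in [1, 2] | This proof |
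|---|---|---|
| Class sizes | concentration bound | not needed for separation or the loss on $H_1$ |
| Degrees | uniform concentration bound | exact formula for $\mathbb Ee^{-\theta D_i}$ |
| Neighbor labels and feature noise | two separate uniform bounds | one use of (1) |
| Filtered means | four approximate vector formulas | one exact scalar mean |

**Weaker hypotheses.** The argument uses only $n\to\infty$ and $\varepsilon=o(\min_k|\Gamma_k|)$. For constant gaps it is enough that
$$p_0+q_0=\omega\Big(\frac{\log n}{n}\Big),\qquad\Delta=\omega\bigg(\sqrt{\frac{\log n}{dn(p_0+q_0)}}\bigg).$$
These conditions are weaker than those of Theorem 1 by factors of $\log n$ and $\sqrt{\log n}$. No relation between $n$ and $d$ is needed, and parts 1 and 2 hold together with probability at least $1-4/n$ for large $n$.

## 5 Related Works

The CSBM was studied by Deshpande et al. [5], and its mixed-pattern form was introduced by Mao et al. [4]. The closest works are Han et al. [1], who formulated Theorem 1, and Baranwal et al. [2], who proved separability for a single pattern using the classifier (2). The projection to one dimension in Appendix A goes back to [2] and is stated explicitly by Wang et al. [6, Lemma 5.1]. Liu et al. [7] give an analogue of part 2 for an imbalanced, degree-corrected model, which we do not treat.

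Viewing a neighborhood as a sample also has precedents. Ma et al. [8, Theorem 1] assume independently sampled neighbor labels and bounded features, and obtain a Hoeffding-type bound for one node of given degree. For the CSBM, they use this sampling assumption as an approximation. The same picture underlies the comparison of sparse block models with broadcast processes on trees [9]. Our proof uses the fact that the picture is exact for one hop when the labels are not conditioned on. It then averages over the degree, so no preliminary estimate on the graph is needed.

## 6 Conclusion

In the mixed CSBM, a neighborhood average is the mean of an i.i.d. sample, and the pattern of the node determines the sign of its expected margin. This fact explains both the failure of the global low-pass filter and the success of node-wise filtering. It proves the theorem of Han et al. from a single tail bound.

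# Appendix

## A Proof of Theorem 1

Let $T=R\Delta/2$. By (2), the unfiltered scores are
$$\mathbf X\mathbf w^*+b^*\mathbf 1=T\mathbf x,\qquad x_j=s_j+g_j,\qquad g_j\overset{\text{i.i.d.}}{\sim}N(0,\tau^2).$$
Apply Lemma 1 with $\phi\equiv1$. With probability at least $1-2/n$, we have $\mathbf W\mathbf 1=\mathbf 1$ and
$$s_i(\mathbf W\mathbf x)_i=\Gamma_{k_i}\pm\varepsilon\qquad\text{for all }i.\tag{3}$$
We work on this event. As $d\to\infty$, we have $n\to\infty$ and $\varepsilon=o(|\Gamma_k|)$ for $k=0,1$.

### A.1 Proof of part 1

The low-pass scores are $\mathbf W\mathbf X\mathbf w^*+b^*\mathbf 1=T\mathbf W\mathbf x$, so $m_i=T(\Gamma_{k_i}\pm\varepsilon)$. This is positive on $H_0$ and negative on $H_1$. Since $\ell(m)\ge-m$,
$$L(H_1,\mathbf w^*,b^*)\ge T(|\Gamma_1|-\varepsilon)=\frac{R(q_1-p_1)}{2(q_1+p_1)}\,\Delta\,(1-o_d(1)).\qquad∎$$

### A.2 Proof of part 2

The margins on $H_0$ are unchanged, so let $i\in H_1$.

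*Equal norms.* Here $b^*=R(\|\boldsymbol\mu\|^2-\|\boldsymbol\nu\|^2)/(2\Delta)=0$. The filter $-\mathbf W$ therefore negates the score, and $m_i=T(|\Gamma_1|\pm\varepsilon)>0$.

*Arbitrary means.* The filter is $\mathbf F=(1-\kappa)\mathbf W+\kappa\mathbf W^2$. Since $\mathbf F\mathbf 1=\mathbf 1$, its scores are $T\mathbf F\mathbf x$. Put $v_j=s_j\Gamma_{k_j}$. By (3),
$$\|\mathbf W^2\mathbf x-\mathbf W\mathbf v\|_\infty\le\|\mathbf W\mathbf x-\mathbf v\|_\infty\le\varepsilon.$$
Lemma 1 applies to $\mathbf v$, with $\phi(k)=\Gamma_k$ and no noise. Outside a further event of probability at most $2/n$, it gives $s_i(\mathbf W^2\mathbf x)_i=\bar\Gamma\,\Gamma_1\pm2\varepsilon$ for all $i\in H_1$. Since $1-\kappa+\kappa\bar\Gamma=-1$ and $\kappa$ is bounded,
$$m_i=T\big((1-\kappa+\kappa\bar\Gamma)\Gamma_1\pm3\kappa\varepsilon\big)=T\big(|\Gamma_1|\pm3\kappa\varepsilon\big)>0.\qquad∎$$

### A.3 Proof of optimality

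Let $(\mathbf w,b)$ be deterministic with $\|\mathbf w\|\le R$. Up to a multiple of $\mathbf 1$, the vector $\mathbf X\mathbf w$ equals $T\mathbf z$, where
$$z_j=\alpha s_j+g_j',\qquad \alpha=\frac{\langle\boldsymbol\nu-\boldsymbol\mu,\mathbf w\rangle}{R\Delta}\in[-1,1],$$
and the $g'_j$ are i.i.d. centered Gaussians of variance at most $\tau^2$.

Take $k=0$ in part 1, or either $k$ in part 2. The calculations above, with $\phi\equiv\alpha$ in place of $\phi\equiv1$, show that with probability at least $1-4/n$ the margins of $(\mathbf w,b)$ on $H_k$ satisfy
$$m_i=T(\alpha|\Gamma_k|\pm3\kappa\varepsilon)+s_i\beta_k\le M+s_i\beta_k,\qquad M=T(|\Gamma_k|+3\kappa\varepsilon).$$
Here $\beta_k$ collects the constant terms and does not depend on $i$.

By the law of large numbers, each label has a share $\frac12+o_d(1)$ of $H_k$ with probability $1-o_d(1)$. Some node therefore has $s_i\beta_k\le0$, so $\min_{i\in H_k}m_i\le M$. Since $\ell$ is decreasing and convex, we also have
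$$L(H_k,\mathbf w,b)\ge\big(\tfrac12-o_d(1)\big)\big(\ell(M+\beta_k)+\ell(M-\beta_k)\big)\ge(1-o_d(1))\,\ell(M).$$
By A.1 and A.2, every margin of $(\mathbf w^*,b^*)$ on $H_k$ is at least $(1-o_d(1))M$, and its loss is at most $\ell\big((1-o_d(1))M\big)$. ∎

## B The Impact of the Bias under the High-Pass Filter

The proof of part 2 in [1] treats replacing $\mathbf W$ by $-\mathbf W$ as negating the score. The bias, however, keeps its sign:
$$-\mathbf W\mathbf X\mathbf w^*+b^*\mathbf 1=-T\mathbf W\mathbf x+2b^*\mathbf 1 .$$
The extra term vanishes exactly when $\|\boldsymbol\mu\|=\|\boldsymbol\nu\|$, and it can change the prediction. If $\boldsymbol\mu=\mathbf 0$, then $b^*=-T$. By (3), every node of $H_1$ with label $1$ then has margin $T(|\Gamma_1|-2\pm\varepsilon)<0$.

One remedy is to subtract $(\boldsymbol\mu+\boldsymbol\nu)/2$ from all features, which reduces any instance to the equal-norm case. The quadratic filter in A.2 needs no such preprocessing, because it reverses the class signal while preserving constants.
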